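\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\newsec}[1]{\par\vspace{0.2cm}\noindent\textbf{#1}}

\begin{document}
\title{Speed Limits of Composable Barrier Functions\\ for Robotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Energy-based control barrier functions (CBFs) can be written down one obstacle at a time, and with suitable gains any number of them remain jointly feasible under an input bound. We ask how much speed can be gained by other constructions that keep this property, which we call composability. The test case is an acceleration-limited point mass in $\R^k$, $k\ge2$, in a known Poisson forest of unit balls with large mean free path $\lambda$. Energy-based CBFs allow at best a cruise speed of order $\lambda^{1/(2k)}$. A closed-form braking barrier raises this to order $\sqrt{\lambda\ln\lambda}$. No composable construction achieves a higher order if it has bounded VC dimension or is operated with an inverse-polynomial margin, although the robot itself can reach order $\lambda$. If the filter may switch among $N$ composable constructions, with margin $\lambda^{-2}$, the optimal speed is $(1+o(1))\sqrt{2\lambda\ln N}$ for $\ln\lambda\ll\ln N\ll\lambda$. A constant fraction of the physical speed then requires exponentially many backup modes.
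\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{robot} in clutter must respect many constraints, and their arrangement is rarely known when its controller is designed. It is therefore common to assign a safe set to each obstacle separately and to enforce all of these sets at once. With bounded inputs this is delicate: a state can allow the robot to dodge any one obstacle and still leave no way to dodge them all. Excluding such states makes the robot slower. This paper determines how much slower.

Control barrier functions (CBFs) \cite{ames} enforce each safe set through one row of a quadratic program (QP), and extend to position constraints as in \cite{nguyen,xiao}. Sufficient conditions for several rows to be compatible are given in \cite{xu,breeden}. Compatibility also follows from a common backup maneuver \cite{fox,fraichard,chen}, and several backups can be combined to enlarge the safe set \cite{arora,ong}. These are constructions, and they do not bound what every construction must lose. Separately, Karaman and Frazzoli \cite{karaman} used percolation to bound the speed of collision-free flight in a Poisson forest; see \cite{choudhury} for lattice planners and \cite{varshney} for flocks. We borrow their benchmark and their use of percolation, but study the limit imposed by the safety certificate.

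Singletary, Kolathaya and Ames \cite{ska} obtained a CBF for robots by subtracting kinetic energy from a kinematic constraint. It has a closed form and its QP does not contain the Coriolis matrix. Barriers of this type also scale to many constraints \cite{choudhary}, since braking helps all of them at once. In \cite{ska} the input is unbounded, and the conservatism of the safe set vanishes as a gain tends to infinity. Under an input bound this limit is unavailable. We ask how far the barrier can then be improved without giving up composability.

We answer this for a point mass in $\R^k$, $k\geq 2$, with unit acceleration, among Poisson-distributed unit balls with mean free path $\lambda\to\infty$. The planner knows the forest, so any loss is due to the certificate. The optimal cruise speeds are as follows.
\begin{center}
\small
\begin{tabular}{ll}
\hline
Certificate & Cruise speed\\
\hline
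Energy-based or range-based CBFs & $\Theta(\lambda^{1/(2k)})$\\
One composable rule & $\Theta(\sqrt{\lambda\ln\lambda})$\\
$N$ composable rules & $(1+o(1))\sqrt{2\lambda\ln N}$\\
None (collision-free motion) & $\Theta(\lambda)$\\
\hline
\end{tabular}
\end{center}
The first row concerns barriers that are valid under the input bound. The second assumes bounded VC dimension, which holds for semialgebraic formulas of fixed size, or a margin $\lambda^{-b}$ with fixed $b\ge1$. The third uses margin $\lambda^{-2}$ and assumes $\ln\lambda\ll\ln N\ll\lambda$. The fourth is the analogue of \cite{karaman} for our dynamics. To our knowledge, the first three are new.

Section \ref{sec:back} fixes the setting and states the results we quote. Section \ref{sec:comp} gives the improved barrier for fully actuated robots and shows that, for the point mass, every composable rule contains a backup maneuver. Section \ref{sec:speed} converts this into speed limits. Section \ref{sec:lib} treats libraries of $N$ rules and obtains the sharp constant.

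\section{Background}\label{sec:back}
Consider a robot with configuration $q\in\R^k$ and dynamics
\begin{equation}\label{eq:robot}
D(q)\ddot q+C(q,\dot q)\dot q+G(q)=Bu.
\end{equation}
Here $D$ is smooth and uniformly positive definite, $C$ is its Coriolis matrix, and $B$ is invertible. Write $\nu=(\dot q^TD\dot q)^{1/2}$. For a constraint $h(q)\ge0$ with Jacobian $J_h$, the two barriers of \cite{ska} are
\begin{equation}\label{eq:energy}
h_D=\alpha_eh-\tfrac12\nu^2,\qquad
\widehat h_D=\alpha_eh-\tfrac12D_h\dot h^2,
\end{equation}
where $\alpha_e>0$ and $D_h=(J_hD^{-1}J_h^T)^{-1}$.

\newsec{The forest.} Our speed limits concern the simplest case of \eqref{eq:robot}:
\[
\ddot q=u,\qquad |u|\le1,\qquad k\ge2.
\]
A \emph{motion} is a solution on $[0,\infty)$ with measurable input. Its state is $x=(q,v)$, $v=\dot q$, and its \emph{cruise speed} is
\[
V=\limsup_{t\to\infty}|q(t)-q(0)|/t.
\]
The obstacles are open unit balls, which may overlap. Their centers form a Poisson process $Z$ of intensity $1/(\omega\lambda)$, where $\omega$ is the volume of the unit ball in $\R^{k-1}$. For obstacle radius $r_0$ and acceleration limit $a$, the units of length and speed are $r_0$ and $\sqrt{ar_0}$.

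A set has \emph{clearance} $R$ if its distance from $Z$ is at least $R$. Suppose the ends of a curve are $\ell$ apart. The curve meets every hyperplane that cuts its chord orthogonally, so its open $R$-neighborhood has volume at least $\omega R^{k-1}\ell$. Hence, for a fixed curve,
\begin{equation}\label{eq:void}
\Pr(\text{clearance }R)\le\exp(-R^{k-1}\ell/\lambda).
\end{equation}

\begin{definition}
A \underline{rule} assigns to each $z\in\R^k$ a closed set $\cS_z\subset\{(q,v):|q-z|\ge1\}$. It is \underline{composable} if, for each finite $F\subset\R^k$ and each $x\in\bigcap_{z\in F}\cS_z$, some motion from $x$ avoids all the obstacles centered in $F$. It is \underline{strongly composable} if this motion can be kept in $\bigcap_{z\in F}\cS_z$.
\end{definition}

Composability is necessary for a filter to guarantee safety on the intersection of its safe sets for every arrangement of obstacles. No symmetry or particular controller is assumed. A rule may depend on $\lambda$, but not on $Z$. All rules that we construct are strongly composable.

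\begin{definition}
A \underline{library} is a family of rules $\cS^j$, indexed by \emph{modes} $j$. It is composable if each rule is. A motion is \underline{certified with margin $\eta\ge0$} if, at each time $t$, there is a mode $j$ for which $\bigcap_{z\in Z}\cS^j_z$ contains the closed ball of radius $\eta$ about $x(t)$. With a given margin, the library \underline{attains} $s$ if almost surely some certified motion starting at rest has $V\ge s$. It is \underline{limited to} $s$ if almost surely every certified motion has $V\le s$.
\end{definition}

A single rule is a library with one mode. The motion, its starting point and the modes it uses may depend on all of $Z$. Our upper bounds therefore hold for every planner, QP cost and switching logic.

\newsec{Quoted results.} We use three standard facts.

\emph{Viability} \cite[Ch.~3]{aubin}. Let $A\subset\R^2$ be closed. If its contingent cone at each $(r,\dot r)\in A$ meets $\{\dot r\}\times[-1,1]$, then from each point of $A$ some solution of $|\ddot r|\le1$ stays in $A$ forever.

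\emph{Nets} \cite{haussler,blumer}. The VC dimension of a family of sets is the largest size of a finite set on which the family cuts out every subset. There is an absolute $K_0$ with the following property. For a Borel-parametrized family of VC dimension at most $d$ and $\kappa,\delta\in(0,1)$, an i.i.d.\ sample of size at least
\begin{equation}\label{eq:net}
K_0\kappa^{-1}\bigl(d\ln(2/\kappa)+\ln(2/\delta)\bigr)
\end{equation}
meets every member of probability at least $\kappa$, except with probability at most $\delta$.

\emph{Percolation} \cite{lss,durrett}. Consider the bonds $(i,m)\to(i+1,m\pm1)$ with $i+m$ even. Suppose two sets of bonds are independent whenever their sets of tails are at sup-distance more than $6$. There is an absolute $p_0>0$ such that, if each bond is closed with probability at most $p_0$, an infinite open path exists with positive probability.

Below, $c$ and $K$ denote positive constants that depend only on $k$ and may change from line to line.

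\section{Composable Safety-Critical Control}\label{sec:comp}
We first return to the general robot \eqref{eq:robot}. Assume that for some $a>0$ the braking input
\[
u_b=B^{-1}\bigl(G-aD\dot q/\nu\bigr),
\]
with $u_b=B^{-1}G$ at rest, is admissible. It is bounded when $D$ and $G$ are. Under $u_b$ we have $\dot h_D=\alpha_e\dot h+a\nu$. Thus this single input preserves all energy-based safe sets whose gains satisfy $\alpha_e|\dot h|\le a\nu$.

\newsec{A braking barrier.} The barrier $h_D$ reserves room to stop in every direction. It suffices to reserve it along the braking path. This is the principle of backup methods \cite{fox,chen}, and here it has a closed form. Let $h$ be $C^2$, and let $\mu\in\R$ satisfy $\ddot h\ge\mu\nu^2$ along all solutions of $D\ddot q+C\dot q=0$. Define
\begin{equation}\label{eq:hB}
h_B=\min_{0\le\theta\le1}h_\theta,\qquad
h_\theta=h+\frac{\theta\nu\dot h}{2a}+\frac{\mu\theta^2\nu^4}{8a^2}.
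\end{equation}
The coefficient of $u$ in $\dot h_\theta$ is zero at rest, and otherwise
\[
L_gh_\theta=\frac{\theta}{2a}\Bigl[\nu J_hD^{-1}+\Bigl(\frac{\dot h}{\nu}+\frac{\mu\theta\nu^2}{a}\Bigr)\dot q^T\Bigr]B.
\]

\begin{proposition}\label{prop:hB}
Under these assumptions $h_B\le h$, and $h_B$ is nondecreasing under $u_b$. Let $\alpha$ be an extended class $\mathcal K$ function. Any input with
\begin{equation}\label{eq:row}
L_gh_\theta\,(u-u_b)\ge-\alpha(h_B)
\end{equation}
for every minimizer $\theta$ in \eqref{eq:hB} gives $\dot h_B\ge-\alpha(h_B)$, as a right derivative. For any number of constraints, $u_b$ satisfies all the rows \eqref{eq:row} on the intersection of the sets $\{h_B\ge0\}$.
\end{proposition}

As in \cite{ska}, the Coriolis matrix does not appear in \eqref{eq:row}. It matters only through the one-sided bound $\mu$.

\begin{proof}
Taking $\theta=0$ gives $h_B\le h$. Under $u_b$ the robot follows $q(t)=\gamma(\nu_0t-at^2/2)$, where $\gamma$ is a unit-speed geodesic of $D$, and stops at arclength $\ell=\nu_0^2/(2a)$. The function $\varphi=h\circ\gamma$ has $\varphi''\ge\mu$. At arclength $y$, the value $h_B$ is the minimum over $y'\in[y,\ell]$ of
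\[
P(y,y')=\varphi(y)+(y'-y)\varphi'(y)+\tfrac{\mu}{2}(y'-y)^2.
\]
Now $\partial_yP=(y'-y)(\varphi''(y)-\mu)\ge0$, and the range of $y'$ shrinks as $y$ grows. So $h_B$ is nondecreasing.

The right derivative of $h_B$ is the minimum of $\dot h_\theta$ over the minimizers $\theta$. Each minimizer therefore has $\dot h_\theta\ge0$ under $u_b$, and so $\dot h_\theta\ge L_gh_\theta(u-u_b)$ under $u$. The remaining claims follow.
\end{proof}

\begin{example}[\textbf{Spherical Obstacles}]
Take the point mass and the obstacle constraint $h=|q-z|^2-1$ used in \cite{ska}. With $a=1$ and $\mu=2$,
\[
h_\theta=\bigl|q+\tfrac{\theta}{2}|v|v-z\bigr|^2-1.
\]
Thus $h_B\ge0$ says that the stopping segment misses the obstacle. We call this the \emph{braking rule}. The \emph{energy rule} is $\frac12|v|^2\le|q-z|-1$. Both are preserved by $u_b$, so both are strongly composable.
\end{example}

\newsec{Backup maneuvers are necessary.} From now on the robot is the point mass. It is known that collision tests against a fixed maneuver can be done obstacle by obstacle \cite{fraichard}. We need the converse. For a rule $\cS$, let
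\[
E(x)=\{z:x\notin\cS_z\}
\]
be the set of obstacle positions that reject $x$. For a library, write $E^j(x)$. Let $\omega'$ be the volume of the unit ball in $\R^k$.

\begin{lemma}\label{lem:escape}
Let $\cS$ be composable and $x=(q,v)$. There is a motion from $x$ whose path has its open $1$-neighborhood inside $E(x)$. For $0\le\ell\le|v|^2/2$, the set $E(x)$ contains an open set of volume at least $\omega\ell+\omega'$ within distance $\ell+1$ of $q$.
\end{lemma}

\begin{proof}
By Arzel\`a--Ascoli, the motions from $x$ form a compact set under locally uniform convergence. For each $z\notin E(x)$, those avoiding the obstacle at $z$ form a closed subset. Finitely many of these subsets always intersect, by composability. Hence all of them do, which is the first claim.

By time $|v|$, this motion has advanced at least $|v|^2/2$ in the direction of $v$. Stop it when it first reaches distance $\ell$ from $q$. Slicing its neighborhood orthogonally to the chord gives volume $\omega\ell$. The two half-balls beyond the ends of the chord add $\omega'$.
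\end{proof}

For the braking rule, $E(x)$ has volume exactly $\omega|v|^2/2+\omega'$. This gives a first optimality statement.

\begin{corollary}
For each fixed state $x$, the braking rule maximizes $\Pr(x\in\bigcap_{z\in Z}\cS_z)$ over all measurable composable rules.
\end{corollary}

\section{From Safe Sets to Speed Limits}\label{sec:speed}
A bound for each fixed state does not yet bound the cruise speed, because the planner can seek out the rare states that are both fast and admitted. We need one tool to control all motions at once, and another to construct fast ones.

\newsec{Upper bounds.} Tile $\R^k$ by closed cubes $Q$ of side $\ell$. Let $Q^*$ be the concentric cube of side $5\ell$.

\begin{lemma}\label{lem:cubes}
For $\eps\in(0,1]$ there is $p=p(\eps,k)\in(0,1)$ such that the following holds. Suppose each cube is declared \emph{fast} on an event of probability at most $p$ that depends only on $Z\cap Q^*$, and \emph{slow} otherwise. Let $s\ge\sqrt\ell$. Almost surely, every motion that has speed at most $s$ whenever it is in a slow cube satisfies $V\le(1+\eps)s$.
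\end{lemma}

\begin{proof}
Put $\delta=\eps/(2\cdot4^k\sqrt k)$, and call cubes adjacent if they touch. At most $K^n$ connected sets of $n$ cubes contain a given cube. If at least $\delta n$ cubes in such a set are fast, then at least $5^{-k}\delta n$ fast ones have indices congruent modulo $5$. The events for congruent cubes are independent. So the probability that such a set exists is at most $(2K)^np^{5^{-k}\delta n}$, which is summable for small $p$. By Borel--Cantelli, almost surely, for every starting cube, all large connected sets containing it have a fraction less than $\delta$ of fast cubes.

A bounded motion has $V=0$. For an unbounded motion, apply the above to the cubes met during $[0,T]$, with $T$ large. Split $[0,T]$ into at most $1+sT/\ell$ intervals of length at most $\ell/s$. If the motion meets a slow cube during an interval, its speed there is at most $s+\ell/s\le2s$. It then travels at most $2\ell$ and meets at most $4^k$ cubes. So it meets at most $4^k(1+sT/\ell)$ slow cubes in all, and at most $2\delta$ times as many fast ones.

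Project the path on the direction of $q(T)-q(0)$. Its parts in slow cubes cover length at most $sT$, and each fast cube covers at most $\sqrt k\,\ell$. Hence
\[
|q(T)-q(0)|\le sT+\eps(\ell+sT).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:phys}
Almost surely, every collision-free motion has $V\le K\lambda$.
\end{proposition}

\begin{proof}
Round $q(0),q(1),\dots$ to a fixed lattice, with error at most $1/8$. Linear interpolation over unit time errs by at most $1/8$. So the polygon through the rounded points is within $1/4$ of the motion, and has clearance $1/2$. Its second differences have norm at most $3/2$. Given its first two vertices, there are thus at most $M^T$ such polygons with $T$ edges, where $M=M(k)$.

Put $y=2^{k-1}(1+\ln M)\lambda$. By \eqref{eq:void}, the probability that one of them has clearance $1/2$ and ends at least $yT$ apart is at most $e^{-T}$. Apply Borel--Cantelli to each of the countably many initial pairs to get $V\le y$.
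\end{proof}

\newsec{Fast routes.} We work in the plane of the first two basis vectors $e_1,e_2$, where the graph of $f$ is the curve $\xi e_1+f(\xi)e_2$.

\begin{lemma}\label{lem:routes}
Let $0<R\le\min(\Lambda,W)$ and $0\le\Delta\le\Lambda/2$. Let $f_1,\dots,f_\beta:[0,\Lambda]\to[0,2W]$ be $L$-Lipschitz, with $f_b(0)=0$ and $f_b(\Lambda)=W$. Put $R'=R\sqrt{1+L^2}$ and $\sigma=(R')^{k-1}/\lambda$. Suppose that any two of the functions differ by at least $2R'$ throughout $[\Delta,\Lambda-\Delta]$, and that
\begin{equation}\label{eq:routes}
2\beta\sigma(\Delta+R)+(1-e^{-\sigma\Lambda})^\beta\le p_0.
\end{equation}
Then almost surely there are an integer $i_0$ and a function $g$ on $[i_0\Lambda,\infty)$ whose graph has clearance $R$, and whose increment $g(i\Lambda+\cdot)-g(i\Lambda)$ on $[0,\Lambda]$ is one of the $\pm f_b$ for every $i\ge i_0$.
\end{lemma}

\begin{proof}
Place the site $(i,m)$ at $i\Lambda e_1+mWe_2$. Declare its bond to $(i+1,m\pm1)$ open if the graph of some $\pm f_b$, translated to this site, has clearance $R$.

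Extend $f_b$ by constants. The open $R$-neighborhood of its graph over $[0,\Lambda]$ lies in the tube of points $\xi e_1+y$ with
\[
y\perp e_1,\quad -R<\xi<\Lambda+R,\quad |y-f_b(\xi)e_2|<R'.
\]
A tube holds on average $\sigma$ points of $Z$ per unit of $\xi$. The first term of \eqref{eq:routes} bounds the probability that some tube has a point with $\xi\notin[\Delta,\Lambda-\Delta]$. The remaining parts of the tubes are disjoint, so the second term bounds the probability that all of them are occupied. Thus a bond is closed with probability at most $p_0$.

A bond from $(i,m)$ depends only on points $z$ with $|z_1-i\Lambda|\le2\Lambda$ and $|z_2-mW|\le3W$. The percolation result gives an infinite open path with positive probability. This event is invariant under translation by $2We_2$, for which $Z$ is ergodic. So it has probability one.
\end{proof}

\newsec{Main result.} Two classes of certificates appear in the statement. Write $r=|q-z|$ and $\hat n=(q-z)/r$.

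\begin{definition}
A rule is \underline{head-on} if each $\cS_z$ is controlled invariant under $|u|\le1$, and
\begin{equation}\label{eq:headon}
(q,v)\in\cS_z\quad\Rightarrow\quad(q,(\hat n\cdot v)\hat n)\in\cS_z.
\end{equation}
A library has \underline{complexity} at most $d\ge1$ if its modes form a Borel subset of a Euclidean space, the set $\{(x,j,z):x\in\cS_z^j\}$ is Borel, and the family of all sets $E^j(x)$ has VC dimension at most $d$.
\end{definition}

Condition \eqref{eq:headon} says that passing to the side of an obstacle earns no credit. It holds for $h_D$ with any $h$ and $\alpha_e$. It also holds for every \emph{range-based} safe set, meaning one defined through $(r,\dot r)$, with or without a speed cap. This includes $\widehat h_D$ and the high-order CBFs of \cite{nguyen,xiao} when $h$ is a function of $r$.

Sets $\cS_z^j$ given by a semialgebraic formula of fixed size in $(x,j,z)$ have bounded complexity, whatever the coefficients \cite{goldberg}. The braking rule is an example. The mode $j$ can represent a fixed number of auxiliary controller states.

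\begin{theorem}\label{thm:main}
For the point mass in $\R^k$, $k\ge2$, and all $\lambda\ge\lambda_0(k)$:
\begin{enumerate}
\item[(i)] Every head-on rule is limited to $K\lambda^{1/(2k)}$, even with margin $0$. The energy rule attains $c\lambda^{1/(2k)}$ with margin $1$.
\item[(ii)] Every composable library of complexity at most $d$ is limited to $K\sqrt{d\lambda\ln\lambda}$, even with margin $0$. The braking rule attains $c\sqrt{\lambda\ln\lambda}$ with margin $1/\lambda$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lib} below replaces the complexity assumption by a positive margin.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $p=p(1,k)$ be as in Lemma \ref{lem:cubes}.

\emph{Upper bound in (i).} Fix $z$, and let $A$ be the image of $\cS_z$ under $(r,\dot r)$. By \eqref{eq:headon}, each point of $A$ comes from a state with radial velocity. Since $\cS_z$ is closed and $\hat n$ lies in a compact set, $A$ is closed. From such a state, take a motion that stays in $\cS_z$. Almost everywhere along it,
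\[
\ddot r=\hat n\cdot u+|v-\dot r\hat n|^2/r,
\]
and the last term tends to zero as $t\downarrow0$. So the difference quotients of $(r,\dot r)$ have a limit point in $\{\dot r\}\times[-1,1]$. By the viability theorem, some solution of $|\ddot r|\le1$ from each point of $A$ keeps $r\ge1$. Hence $\dot r\ge-\sqrt{2r}$ on $A$. Along a certified motion, $\sqrt r$ therefore decreases at rate at most $1/\sqrt2$, for every $z\in Z$.

Declare a cube fast if it contains no point of $Z$. This has probability at most $p$ for $\ell=K\lambda^{1/k}$. Put $R=\sqrt k\,\ell$. If $q(t)$ is in a slow cube and $t\ge\sqrt R$, then $r(t)\le R$ for some $z\in Z$. Thus $r(t-\sqrt R)\le(1+1/\sqrt2)^2R<3R$, and
\[
|v(t)|\sqrt R-R/2\le|q(t)-q(t-\sqrt R)|<4R.
\]
Discard the first $\sqrt R$ units of time and apply Lemma \ref{lem:cubes} with $s=5\sqrt R$.

\emph{Upper bound in (ii).} Put $\ell=K_1d\lambda\ln\lambda$, with $K_1=K_1(k)$ large. If $\ell>\lambda^3$, the claim follows from Proposition \ref{prop:phys}. So assume $\ell\le\lambda^3$.

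Declare $Q$ fast if some set $E^j(x)\cap Q^*$ of volume at least $\omega\ell$ contains no point of $Z$. By Lemma \ref{lem:escape}, a certified motion has speed less than $\sqrt{2\ell}$ in slow cubes.

Put $\kappa=\omega\ell/(5\ell)^k$. The number of points in $Q^*$ has mean $\ell/(\lambda\kappa)$. By Chebyshev's inequality it is at least half of this, except with probability $4\lambda\kappa/\ell\le p/2$. Given their number, the points are i.i.d.\ uniform. For large $\lambda$ we have $\ln(2/\kappa)\le3k\ln\lambda$, so the choice of $K_1$ ensures
\[
\frac{\ell}{2\lambda\kappa}\ge\frac{K_0}{\kappa}\bigl(d\ln(2/\kappa)+\ln(4/p)\bigr).
\]
By \eqref{eq:net}, $Q$ is fast with probability at most $p$. Lemma \ref{lem:cubes} gives $V\le2\sqrt{2\ell}$.

\emph{Construction in (i).} Apply Lemma \ref{lem:routes} with $\beta=1$, $\Delta=0$, $f_1(\xi)=\xi$ and $\Lambda=W=R=c\lambda^{1/k}$. The left side of \eqref{eq:routes} is at most $3\sigma R$, which is at most $p_0$ for small $c$. Traverse each edge of the resulting polygon from rest to rest, with full acceleration up to its midpoint and full braking afterwards. An edge of length $y$ takes time $2\sqrt y$, with $|v|^2\le y$. Here $y=\sqrt2R$, so $V\ge\sqrt R/3$. For large $\lambda$ we have $\frac12(|v|+1)^2\le R-2$, which gives margin $1$.

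\emph{Construction in (ii).} Take $R=2$, $\beta=\lceil\lambda^{1/3}\rceil$, $\Delta=10\beta$, $\Lambda=W=\frac16 5^{1-k}\lambda\ln\lambda$, and
\[
f_b(\xi)=\xi+(b/\beta)\min(\xi,\Lambda-\xi).
\]
Then $L=2$ and $R'<5$, so the separation condition holds and $e^{-\sigma\Lambda}\ge\lambda^{-1/6}$. The left side of \eqref{eq:routes} is at most $K\lambda^{-1/3}+\exp(-\lambda^{1/6})$, so Lemma \ref{lem:routes} applies.

Each edge of the polygon has length at most $2\Lambda$ and advances $q_1$ by $\Lambda/2$. Traversing the edges as before gives $V\ge\sqrt\Lambda/6$. The stopping segment always lies in the current edge, so it has clearance $2$. A change of the state by $1/\lambda$ moves each point $q+\frac\theta2|v|v$ by at most $(2+\sqrt{2\Lambda})/\lambda\le1$. This gives the margin.
\end{proof}

\begin{remark}
The last motion also passes unchanged through the QP. If $y\ge2$ is the distance from $z$ to the stopping segment, then $|L_gh_\theta(u-u_b)|\le4y|v|\le3|v|h_B$ at a minimizer. So \eqref{eq:row} holds with $\alpha(h_B)=3\sqrt{2\Lambda}\,h_B$.
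\end{remark}

\section{Backup Libraries}\label{sec:lib}
To exceed Theorem \ref{thm:main}, the constraints can share a choice among $N$ backup policies. The next result shows that the optimal stopping distance $V^2/2$ is then asymptotically $\ln N$ mean free paths, in the range given in Corollary \ref{cor:lib}. It needs no complexity assumption.

\begin{theorem}\label{thm:lib}
Consider the point mass in $\R^k$, $k\ge2$, and put $A_k=2^k(6k+1)$. For each $\eps\in(0,1)$ there are positive $c_\eps,K_\eps,\lambda_\eps$, depending only on $\eps$ and $k$, such that for $\lambda\ge\lambda_\eps$:
\begin{enumerate}
\item[(i)] With margin $\eta\in(0,1]$, every composable library with $N\ge1$ modes is limited to
\[
(1+\eps)\sqrt{2\lambda\bigl(\ln N+2k\ln(1/\eta)+A_k\ln\lambda\bigr)}.
\]
\item[(ii)] If $K_\eps\le\ln N\le c_\eps\lambda$, some library of at most $N$ strongly composable rules attains $(1-\eps)\sqrt{2\lambda\ln N}$ with margin $\lambda^{-2}$.
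\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put
\[
\ell=\lambda\bigl(\ln N+2k\ln(1/\eta)+A_k\ln\lambda\bigr).
\]
By Proposition \ref{prop:phys} we may assume $\ell\le\lambda^3$. Fix a cubic lattice of states with covering radius $\eta$, and a cubic lattice of positions with covering radius $1/4$. For each mode $j$ and each lattice state $\hat x=(\hat q,\hat v)$ with $|\hat v|\ge\sqrt{2\ell}$, fix the open set $O^j(\hat x)\subset E^j(\hat x)$ given by Lemma \ref{lem:escape}. Declare $Q$ fast if either of the following occurs:
\begin{enumerate}
\item[(a)] $Z$ misses some $O^j(\hat x)$ with $\hat q$ within $1$ of $Q$ and $|\hat v|\le2\ell+1$;
\item[(b)] some segment of length at least $\ell/2$, joining lattice positions within $\ell+1$ of $Q$, has clearance $1/2$.
\end{enumerate}
Both events depend only on $Z\cap Q^*$. By Lemma \ref{lem:escape} and \eqref{eq:void}, their total probability is at most
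\[
N(K\ell/\eta)^{2k}e^{-\ell/\lambda}+(K\ell)^{2k}e^{-2^{-k}\ell/\lambda}\le2K^{2k}/\lambda.
\]

Suppose a certified motion is in $Q$ with $|v|>\sqrt{2\ell}+1$. If $|v|\le2\ell$, the current mode admits the nearest lattice state, so (a) occurs. If $|v|>2\ell$, then during the next $\ell/|v|<1/2$ units of time the motion stays within $1/8$ of uniform motion along its tangent. The tangent segment of length $\ell$ thus has clearance $7/8$, and rounding its ends gives (b). So the speed in slow cubes is at most $\sqrt{2\ell}+1$. Lemma \ref{lem:cubes}, with $\eps/2$ in place of $\eps$, proves (i) for large $\lambda$.

\emph{A gently curved route.} For (ii), it suffices to take $\eps\le1/4$ and prove the claim with $1-\eps$ replaced by a factor that tends to $1$ as $\eps\to0$. Put $\gamma=(1+2\eps)^{k-1}$. Choose $\tau\ge1$ so large that $\beta=\lceil e^{(\gamma+\eps)\tau}\rceil$ satisfies
\[
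(1-e^{-\gamma\tau})^\beta\le p_0/2,\qquad \ln(2\beta)\le(\gamma+2\eps)\tau.
\]
Then choose $\delta\in(0,1/2)$ with $4\beta\gamma\tau\delta\le p_0/2$. Take smooth $\psi,\chi:[0,1]\to[0,1]$ whose derivatives all vanish at both ends, with $\psi(0)=\chi(0)=\chi(1)=0$, $\psi(1)=1$, and $\chi>0$ on $(0,1)$. Choose $W\ge2$ with $W\chi\ge3\beta$ on $[\delta,1-\delta]$. None of these choices depends on $\lambda$ or $N$.

Set $R=1+\eps$, $\Lambda=\tau\lambda$, $\Delta=\delta\Lambda$, and
\[
f_b(\xi)=W\psi(\xi/\Lambda)+W(b/\beta)\chi(\xi/\Lambda).
\]
There is $M=M(\eps,k)\ge1$ with $|f_b'|\le M/\lambda$ and $|f_b''|\le M/\lambda^2$. For large $\lambda$ we have $R'\le1+2\eps$, $\sigma\le\gamma/\lambda$ and $R\le\Delta$. Lemma \ref{lem:routes} then gives a smooth $g$ whose graph has clearance $1+\eps$.

\emph{The library.} Let $c_\eps=\eps/(4M)$ and let $K_\eps$ be the larger of $2\ln(2\beta)$ and $2\tau/\eps$. Define
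\[
n=\lfloor\ln N/\ln(2\beta)\rfloor,\qquad s^2=2(1-\eps)(n-1)\Lambda.
\]
Since $\ln(2\beta)\ge\tau$, we have $s^2\le2\lambda\ln N\le\eps\lambda^2/(2M)$.

A mode $j$ is a word of length $n$ in the $2\beta$ letters $\pm f_b$, so there are at most $N$ modes. Let $g_j:\R\to\R$ vanish at $0$ and have letter number $i\bmod n$ as its increment on $[i\Lambda,(i+1)\Lambda]$. Introduce the sheared position and its velocity:
\[
\Phi_j(q)=q-g_j(q_1)e_2,\qquad w=v-g_j'(q_1)v_1e_2.
\]
The backup policy of mode $j$ is $\dot w=-(1-\eps)w/|w|$ until rest. It uses the input
\[
u=\dot w+(g_j'\dot w_1+g_j''w_1^2)e_2.
\]
For $|w|\le s+1$ and large $\lambda$, this is admissible because
\begin{equation}\label{eq:adm}
|u|\le1-\eps+M/\lambda+M(s+1)^2/\lambda^2\le1.
\end{equation}
The backup path is
\begin{equation}\label{eq:path}
\Phi_j^{-1}\Bigl(\Phi_j(q)+\frac{\theta|w|w}{2(1-\eps)}\Bigr),\qquad0\le\theta\le1.
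\end{equation}
Let $\cS_z^j$ consist of the states with $|w|\le s+1$ whose path \eqref{eq:path} avoids the obstacle at $z$. These sets are closed, and the policy preserves all of them at once. So each rule is strongly composable. The library does not depend on $Z$.

\emph{The motion.} Follow the graph of $g$ from rest, with $\ddot q_1=1-\eps$ until $\dot q_1=s$, and with constant $\dot q_1$ afterwards. The bound \eqref{eq:adm} applies again. While $q_1\in[i\Lambda,(i+1)\Lambda]$, use the mode whose increments agree with those of $g$ on $[i\Lambda,(i+n)\Lambda]$. Then $w=\dot q_1e_1$, and \eqref{eq:path} advances $q_1$ by at most $(n-1)\Lambda$. The backup path is therefore part of the graph of $g$, and has clearance $1+\eps$.

For large $\lambda$, the maps $\Phi_j$ and $\Phi_j^{-1}$ are $2$-Lipschitz, and $w$ is $2$-Lipschitz in the state on $|v|\le3\lambda$. A change of the state by $\lambda^{-2}$ thus keeps $|w|\le s+1$ and moves \eqref{eq:path} by at most $K/\lambda\le\eps$. This gives the margin. Finally, $V\ge s$ and
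\[
\frac{s^2}{2\lambda\ln N}\ge(1-\eps)\Bigl(\frac{1}{\gamma+2\eps}-\eps\Bigr),
\]
whose right side tends to $1$ as $\eps\to0$.
\end{proof}

\begin{corollary}\label{cor:lib}
Fix $k\ge2$. Let $V_N$ be the supremum of the speeds attained with margin $\lambda^{-2}$ by composable libraries with at most $N$ modes. For large $\lambda$, uniformly in $N\ge1$,
\[
V_N=\Theta\Bigl(\min\bigl\{\lambda,\sqrt{\lambda\ln(N\lambda)}\bigr\}\Bigr).
\]
If $\lambda\to\infty$ with $\ln N/\ln\lambda\to\infty$ and $\ln N/\lambda\to0$, then $V_N/\sqrt{2\lambda\ln N}\to1$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem \ref{thm:lib}(i) and Proposition \ref{prop:phys}. For $N\le\lambda$ use the braking rule. For larger $N$ use Theorem \ref{thm:lib}(ii), with only $\lfloor e^{c_\eps\lambda}\rfloor$ modes if $N$ exceeds this number. The limit follows by letting $\eps\to0$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lib}(i) does not rely on arrangements that the forest never produces. Suppose a Borel rule satisfies only the following: for each $x$, almost surely, if $x$ is admitted then some motion from $x$ is collision-free. Lattice states with $E(x)$ of infinite volume are almost surely never admitted, and can be ignored. For any other state, let $A$ be the support of Lebesgue measure restricted to the complement of $E(x)$. Given a finite $F\subset A$ and $\delta>0$, with positive probability $Z$ misses $E(x)$ and has a point within $\delta$ of each point of $F$. So some motion from $x$ keeps distance $1-\delta$ from $F$. Compactness gives Lemma \ref{lem:escape} up to a null set, which is all that the proof uses.
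\end{remark}

\begin{remark}
Suppose $D$ and $G$ are constant and the admissible accelerations lie between two balls centered at zero. The upper bounds apply with the larger radius and the constructions with the smaller, so the orders of speed are unchanged. The upper bounds also apply to the velocity-command interface of \cite{ska} when its servo torque obeys the input bound. They do not cover certificates that depend jointly on several obstacles, such as the viability kernel of the whole forest. Nor do they cover general composable rules with both zero margin and unbounded complexity.
\end{remark}

\begin{example}[\textbf{Flight in Three Dimensions}]
Let $k=3$. No choice of $h$ and $\alpha_e$ that makes $\{h_D\ge0\}$ controlled invariant gives a cruise speed above order $\lambda^{1/6}$. Replacing $h_D$ by \eqref{eq:hB} gives order $\sqrt{\lambda\ln\lambda}$, and no composable semialgebraic formula of fixed size gives a higher order. With margin $\lambda^{-2}$, attaining speed $\lambda^{3/4}$ requires $\exp((\frac12+o(1))\sqrt\lambda)$ modes, and this many suffice.
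\end{example}

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{nguyen} Q. Nguyen and K. Sreenath, ``Exponential control barrier functions for enforcing high relative-degree safety-critical constraints,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{xiao} W. Xiao and C. Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{xu} X. Xu, ``Constrained control of input--output linearizable systems using control sharing barrier functions,'' \emph{Automatica}, vol. 87, 2018.
\bibitem{breeden} J. Breeden and D. Panagou, ``Compositions of multiple control barrier functions under input constraints,'' arXiv:2210.01354, 2022.
\bibitem{fox} D. Fox, W. Burgard, and S. Thrun, ``The dynamic window approach to collision avoidance,'' \emph{IEEE Robot. Autom. Mag.}, vol. 4, 1997.
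\bibitem{fraichard} T. Fraichard and H. Asama, ``Inevitable collision states: A step towards safer robots?'' \emph{Advanced Robotics}, vol. 18, 2004.
\bibitem{chen} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{arora} S. Arora, S. Choudhury, D. Althoff, and S. Scherer, ``Emergency maneuver library: Ensuring safe navigation in partially known environments,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2015.
\bibitem{ong} P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, ``SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints,'' arXiv:2604.03536, 2026.
\bibitem{karaman} S. Karaman and E. Frazzoli, ``High-speed flight in an ergodic forest,'' arXiv:1202.0253, 2012.
\bibitem{choudhury} S. Choudhury, S. Scherer, and J. A. Bagnell, ``Theoretical limits of speed and resolution for kinodynamic planning in a Poisson forest,'' in \emph{Proc. Robotics: Science and Systems}, 2015.
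\bibitem{varshney} L. R. Varshney, ``Limit theorems and optimal policies for flock flight through Poisson forests,'' arXiv:2610.39378, 2026.
\bibitem{ska} A. Singletary, S. Kolathaya, and A. D. Ames, ``Safety-critical kinematic control of robotic systems,'' arXiv:2009.09100, 2020.
\bibitem{choudhary} Y. Choudhary and S. Kolathaya, ``Energy based control barrier functions for robotic manipulators with large safety constraints,'' in \emph{Proc. European Control Conf.}, 2022, pp. 1328--1335.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{haussler} D. Haussler and E. Welzl, ``$\eps$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
\bibitem{lss} T. M. Liggett, R. H. Schonmann, and A. M. Stacey, ``Domination by product measures,'' \emph{Ann. Probab.}, vol. 25, 1997.
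\bibitem{durrett} R. Durrett, ``Oriented percolation in two dimensions,'' \emph{Ann. Probab.}, vol. 12, 1984.
\bibitem{goldberg} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol. 18, 1995.
\end{thebibliography}
\end{document}
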